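# Uniqueness of periodic minimizers and the phase diagram for second order variational problems with a quartic potential

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We consider the average of $w''^2-bw'^2+\phi(w)$ on the half line, where $b>0$ and $\phi$ is any polynomial of degree four with positive leading coefficient. This is the standard model of a second order material, and also the one-dimensional phase field crystal energy. We prove that it has at most one nonconstant periodic minimizer, up to translation. No genericity, symmetry or smallness is assumed. We then classify the periodic minimizers for all parameters, determine when the turnpike properties hold, and treat the mass constraint in the range where a periodic phase occurs. The tricritical point is shown to lie at the value $9/38$ predicted by weakly nonlinear theory.

*Key words:* Periodic minimizers, turnpike properties, phase coexistence.

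## 1. INTRODUCTION

This paper concerns the problem

$$(P_\infty)\qquad \mu(f)=\inf\{J^f(w):\ w\in W^{2,1}_{loc}(0,\infty)\},\qquad J^f(w)=\liminf_{T\to\infty}\frac1T\int_0^Tf(w,w',w'')\,dt,$$

for the integrands

$$f(w,p,r)=r^2-bp^2+\phi(w),\tag{1.1}$$

where $b>0$ and $\phi$ is a quartic polynomial with positive leading coefficient. Affine changes of $t$, $w$ and $f$ reduce (1.1) to

$$f_{\epsilon,h}=\tfrac12r^2-p^2+W(w),\qquad W(w)=\tfrac14w^4+\tfrac{1-\epsilon}2w^2-hw.\tag{1.2}$$

We also consider the constrained problem

$$(P^{\bar m}_\infty)\qquad \Psi_\epsilon(\bar m)=\inf\Big\{J^{f_{\epsilon,0}}(w):\ \lim_{T\to\infty}\frac1T\int_0^Tw\,dt=\bar m\Big\}.$$

Coleman, Marcus and Mizel [1] used such constrained problems to describe the equilibria of second order materials. The same energy defines the phase field crystal model [2].

Problem $(P_\infty)$ has a periodic minimizer, possibly constant, by results of Leizarowitz and Mizel [4] and Zaslavski [9]. Mizel, Peletier and Troy [6] studied its shape for the symmetric two-well potential. Marcus and Zaslavski [5] proved, for a large class of integrands, that it becomes unique after an arbitrarily small perturbation of the potential, and that it then governs the minimizers on long intervals. Their perturbation is not a polynomial, so their theorem does not decide uniqueness for any given integrand (1.1). Our main result is this:

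*For an integrand (1.1), two different nonconstant periodic phases never coexist.*

The expected phase diagram is known from a two-mode approximation and from simulations; see Thiele et al. [7] and the references there. In particular, the number $9/38$ below is not new as a prediction. On a fixed torus, Ignat and Zorgati [3] characterized global minimality of the constant state by an optimal constant, defined as an infimum. We use a criterion of the same kind in section 4, and evaluate the infimum up to the tricritical point.

We recall some terminology from [5]. Put $X_w=(w,w')$, and call the range of $X_w$ the *orbit* of $w$. A function $w$ is *$(f)$-good* if $\int_0^T(f(w,w',w'')-\mu(f))\,dt$ is bounded in $T$. The set of limit points of $X_w(t)$ as $t\to\infty$ is denoted by $\Omega(w)$.

The *asymptotic turnpike property* (ATP) means that $\Omega(w)$ is the same for all good $w$. The *strong turnpike property* (STP) means the following, for a periodic minimizer $u$ with period $T_u$. Given $\eta>0$ and a bounded set of boundary data, there is $L$ such that every minimizer on any interval $(0,T)$ with such data is $\eta$-close in $C^1$ to a translate of $u$ on each subinterval of $[L,T-L]$ of length $T_u$.

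Periodic minimizers are always counted up to translation.

THEOREM 1.1. – *For every integrand (1.1), problem $(P_\infty)$ has at most one nonconstant periodic minimizer.*

THEOREM 1.2. – *There exist $\epsilon_*\in(1,\infty)$ and a continuous function $h_*:\mathbb R\to[0,\infty)$, positive exactly on $(0,\epsilon_*)$, such that the periodic minimizers for $f_{\epsilon,h}$ are precisely the following.*

*(i) If $|h|<h_*(\epsilon)$: one nonconstant function.*

*(ii) If $|h|>h_*(\epsilon)$, or if $|h|=h_*(\epsilon)$ and $\epsilon\le9/38$: one constant.*

*(iii) If $|h|=h_*(\epsilon)$ and $9/38<\epsilon<\epsilon_*$: one constant and one nonconstant function.*

*(iv) If $h=0$ and $\epsilon\ge\epsilon_*$: the constants $\pm\sqrt{\epsilon-1}$, together with one nonconstant function when $\epsilon=\epsilon_*$.*

*The function $\mu(f_{\epsilon,h})$ is real analytic where $|h|\ne h_*(\epsilon)$. For $0\le\epsilon\le9/38$ we have $h_*(\epsilon)=(1-2\epsilon/3)\sqrt{\epsilon/3}$.*

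The number $\epsilon_*$ and the remaining values of $h_*$ are characterized variationally in section 4.

THEOREM 1.3. – *For $f=f_{\epsilon,h}$, the limit set of each $(f)$-good function is the orbit of a periodic minimizer. Properties (ATP) and (STP) hold in cases (i), (ii) and fail in cases (iii), (iv).*

THEOREM 1.4. – *Let $0<\epsilon<\epsilon_*$. There are numbers $0<m_*\le c_*$, equal if and only if $\epsilon\le9/38$, with the following properties. If $m_*<|\bar m|<c_*$, problem $(P_\infty^{\bar m})$ has no periodic minimizer. Otherwise it has exactly one, which is constant if and only if $|\bar m|\ge c_*$. The function $\Psi_\epsilon$ is affine on $[m_*,c_*]$, and is real analytic with $\Psi_\epsilon''>0$ on $(-m_*,m_*)$.*

The location of the tricritical point amounts to a sharp inequality.

COROLLARY 1.1. – *For every real $x\in W^{2,2}(\mathbb R)$,*

$$\Big(\int x^3\Big)^2\le\frac{19}3\int(x''+x)^2\int x^4,$$

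*and $19/3$ cannot be lowered.*

In section 2 we introduce a class of periodic extremals containing all nonconstant periodic minimizers, and show that each has positive definite second variation. Section 3 derives uniqueness by deforming the potential. The other results are proved in section 4. Two technical lemmas are proved in the appendices; all numerical bounds there can be checked by hand.

## 2. NONDEGENERACY OF PERIODIC EXTREMALS

Let $\mathfrak V$ be the set of nonnegative polynomials of degree exactly four. Let $X$ be the space of even $2\pi$-periodic functions in $W^{2,2}_{loc}$. We write $\langle\cdot\rangle$ for the mean over a period, and $\|\psi\|^2=2\langle\psi^2\rangle$. For $U\in X$ and $\kappa>0$ put

$$E_V(U,\kappa)=\langle\tfrac12\kappa^2U''^2-\kappa U'^2+V(U)\rangle.$$

This is the average energy of $u(t)=U(\sqrt\kappa\,t)$ for the integrand $\frac12r^2-p^2+V(w)$.

DEFINITION 2.1. – For $V\in\mathfrak V$, a *$V$-cell* is a critical point $(U,\kappa)$ of $E_V$ such that $E_V(U,\kappa)=0$ and $U'<0$ on $(0,\pi)$.

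By [5, Lemma 3.1 and Corollary 3.1], a nonconstant periodic minimizer for (1.2) with its maximum at $0$ is even, and has negative derivative on the first open half period. It therefore gives a $V$-cell with $V=W-\mu$. Here $V\ge0$ because constants are admissible in $(P_\infty)$.

THEOREM 2.1. – *If $V\in\mathfrak V$, the Hessian $Q$ of $E_V$ at any $V$-cell is positive definite.*

We begin with two lemmas. Fix a $V$-cell and write

$$U=m+z,\qquad z=Ay,\qquad y=\cos\theta+\omega,\qquad \omega=a\cos2\theta+\chi,\qquad \chi=\sum_{n\ge3}a_n\cos n\theta.$$

Here $m=\langle U\rangle$, and $A>0$ by monotonicity. Put

$$M_j=\langle z^j\rangle,\quad\sigma=M_2,\quad s=M_3/\sigma^{3/2},\quad\rho=\langle u'^2\rangle/\sigma,\quad\delta=1-\kappa.$$

LEMMA 2.1. – *The function $u$ is smooth, and*

$$u''''+2u''+V'(u)=0,\qquad u'u'''-\tfrac12u''^2+u'^2+V(u)=0,\tag{2.1}$$

$$\langle V'(U)\rangle=0,\qquad\langle zV'(U)\rangle=2\langle V(U)\rangle=\rho\sigma,\tag{2.2}$$

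$$\delta=4(4\kappa-1)a^2+\delta_3,\qquad\delta_3:=\sum_{n\ge3}n^2(n^2\kappa-1)a_n^2.\tag{2.3}$$

*Moreover $\kappa\le\rho\le1$, and $U''\neq0$ at $0$ and $\pi$.*

*Proof.* – Variation of $U$ gives the first equation in (2.1). Variation of $\kappa$ gives $\langle u''^2\rangle=\langle u'^2\rangle$, which is (2.3). Since $E_V=0$, both means equal $2\langle V(U)\rangle$. The second expression in (2.1) is a first integral, and its mean is therefore zero. Testing the equation with $1$ and $z$ gives (2.2).

Wirtinger's inequality gives $\rho\ge\kappa$, and $\langle u'^2\rangle^2\le\sigma\langle u''^2\rangle$ gives $\rho\le1$. At an extremum $u'=u'''=0$ by symmetry. If also $u''=0$, then $V(u)=0$ and so $V'(u)=0$ there. This would make $u$ constant. □

LEMMA 2.2. – *We have $\kappa>1/2$, and $|a|\le0.16$ if $\kappa\le3/4$. In all cases*

$$|a|\le0.18,\quad\sum_{n\ge3}n^4a_n^2\le\tfrac97,\quad\sup|\chi|\le0.16,\quad|s|\le0.57,\tag{2.4}$$

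$$|\langle y^3\rangle-\tfrac34a|\le1.51|a|\,\|\chi\|+1.85\|\chi\|^2.\tag{2.5}$$

*Proof.* – By the first integral, $q=\sqrt{-U'}$ satisfies

$$q''+\frac q{2\kappa}=-\frac{V(U)}{2\kappa^2q^3}\le0\quad\text{on }(0,\pi).\tag{2.6}$$

Let $0<\nu\le\min(1,(2\kappa)^{-1/2})$. The function $q'\sin\nu\theta-\nu q\cos\nu\theta$ is nonincreasing and tends to $0$ at $\theta=0$. Hence $q/\sin\nu\theta$ is nonincreasing. For $\nu=1$ this is impossible, since $q/\sin\theta\to\infty$ at $\pi$. Thus $\kappa>1/2$.

If $\kappa\le3/4$, take $\nu=\sqrt{2/3}$ and put $C=\cos2\pi\nu>0.4$. Chebyshev's inequality for monotone functions gives

$$a=\frac{\int_0^\pi q^2\sin\theta\cos\theta}{\int_0^\pi q^2\sin\theta}\ge\frac{\int_0^\pi\sin^2\nu\theta\,\sin\theta\cos\theta}{\int_0^\pi\sin^2\nu\theta\,\sin\theta}=-\frac{\frac34(1-C)}{2+\frac35(1+C)}>-0.16.$$

Replacing $\theta$ by $\pi-\theta$ gives $a<0.16$. If $\kappa>3/4$, then (2.3) gives $a^2\le1/32$.

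For $n\ge3$ we have $n^2(n^2\kappa-1)\ge\frac7{18}n^4$. This gives the second bound in (2.4), and $\|\chi\|^2\le1/63$. The third bound follows from $\sum_{n\ge3}n^{-4}<0.0199$.

For $y_0=\cos\theta+a\cos2\theta$ we have

$$\begin{aligned}y_0^2={}&\tfrac12(1+a^2)+a\cos\theta+\tfrac12\cos2\theta+a\cos3\theta+\tfrac12a^2\cos4\theta,\\ y_0^3={}&\tfrac34a+(\tfrac34+\tfrac32a^2)\cos\theta+(\tfrac32a+\tfrac34a^3)\cos2\theta+(\tfrac14+\tfrac34a^2)\cos3\theta\\&+\tfrac34a\cos4\theta+\tfrac34a^2\cos5\theta+\tfrac14a^3\cos6\theta.\end{aligned}\tag{2.7}$$

Now (2.5) follows from $y^3=y_0^3+3y_0^2\chi+(3y_0+\chi)\chi^2$. Finally, $|s|\le2\sqrt2\,|\langle y^3\rangle|\le0.57$. □

The next two lemmas treat large and small amplitudes. They are proved in Appendices A and B. In both, $V$ has leading coefficient $1/4$.

LEMMA A. – *If $2\sigma>\rho$, then $Q$ is positive definite.*

LEMMA B. – *If $2\sigma\le\rho$, then $Q$ is positive definite.*

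*Proof of Theorem 2.1.* – Replacing $U$ by $U/c$ and $V$ by $c^{-2}V(c\,\cdot)$, we may assume that the leading coefficient is $1/4$. Apply Lemmas A and B. □

## 3. PROOF OF THEOREM 1.1

For $V\in\mathfrak V$, let $S(V)$ be the set of triples $(U,\kappa,\Lambda)$ such that $\Lambda>0$ and $(U,\kappa)$ is a $\Lambda V$-cell. Theorem 1.1 is contained in the following result.

THEOREM 3.1. – *For $V\in\mathfrak V$, the set $S(V)$ has at most one element. If $V>0$, it has exactly one, and for this element $\mu(\frac12r^2-p^2+\Lambda V)=0$.*

We show that the number of elements is the same for all positive $V$, and then count them for one convenient potential.

LEMMA 3.1. – *(a) An element of $S(V)$ has a locally unique continuation to an element of $S(\tilde V)$, depending continuously on $\tilde V\in\mathfrak V$ near $V$.*

*(b) Let $V_j\to V$ in $\mathfrak V$ and $(U_j,\kappa_j,\Lambda_j)\in S(V_j)$. Along a subsequence, $\kappa_j\to\kappa\in[\frac12,1]$ and $U_j\to U$ weakly in $X$. If $U$ is constant, it is a zero of $V$. Otherwise $\Lambda_j\to\Lambda>0$ and $U_j\to U$ in $C^4$. If $V>0$, then $(U,\kappa,\Lambda)\in S(V)$.*

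*Proof.* – (a) The Hessian is a compact perturbation of an isomorphism, so it is invertible by Theorem 2.1. Also $\partial_\Lambda E_{\Lambda V}=\langle V(U)\rangle>0$. The implicit function theorem thus applies to the system $E'_{\Lambda V}=0$, $E_{\Lambda V}=0$. By the differential equation, the solution varies continuously in $C^2$. Its monotonicity persists because $U''\ne0$ at $0$ and $\pi$.

(b) By (2.2), $\langle U_jV_j'(U_j)-2V_j(U_j)\rangle=0$. This bounds $\langle U_j^4\rangle$, hence $m_j$ and $A_j$. By (2.4), $U_j$ is bounded in $X$.

If the limit is constant, the identity $\langle z_jV_j'(U_j)\rangle=2\langle V_j(U_j)\rangle$ shows that it is a zero of $V$. Otherwise $\Lambda_j=\langle u_j'^2\rangle/(2\langle V_j(U_j)\rangle)$ has a positive limit, and the equation gives convergence in $C^4$. If $V>0$, the first integral shows that $U'$ and $U''$ have no common zero. Since $U'\le0$ on $(0,\pi)$, it follows that $U'<0$ there. □

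LEMMA 3.2. – *Let $V_{c,v}(x)=\frac12x^2+cx^3+\frac14x^4+v$, with $c^2<3/38$. For small $v>0$, the set $S(V_{c,v})$ contains an element which tends to $(0,1,1)$ as $v\to0$. If $c=0$, it contains no other element.*

*Proof.* – Write $U=A\Phi$, with $\Phi=\cos\theta+\psi$ and $\psi\perp\cos\theta$. The critical point equations are

$$\kappa^2\Phi''''+2\kappa\Phi''+\Lambda(\Phi+3cA\Phi^2+A^2\Phi^3)=0,\qquad\kappa\langle\Phi''^2\rangle=\langle\Phi'^2\rangle.\tag{3.1}$$

At $A=0$ and $(\psi,\kappa,\Lambda)=(0,1,1)$, their linearization is the isomorphism

$$(\dot\psi,\dot\kappa,\dot\Lambda)\mapsto\big((\partial^2+1)^2\dot\psi+\dot\Lambda\cos\theta,\ \dot\kappa/2\big).$$

The nearby solutions therefore form one analytic branch parametrized by $A$, with $\psi=-cA(\frac32+\frac16\cos2\theta)+O(A^2)$. At a critical point, $2E_{\Lambda V}=\Lambda\langle2V(U)-UV'(U)\rangle$. The energy thus vanishes exactly when

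$$2v=c\langle U^3\rangle+\tfrac12\langle U^4\rangle=\big(\tfrac3{16}-\tfrac{19}8c^2\big)A^4+O(A^5).$$

For small $v>0$ this has a unique small solution $A>0$, which gives a cell.

Now let $c=0$, and take any elements of $S(V_{0,v})$ with $v\to0$. By (2.2),

$$\langle U^4\rangle=4v,\qquad m(1+m^2+3\sigma)=-M_3,\qquad\Lambda\langle U^2+U^4\rangle=\rho\sigma.$$

Hence $A\to0$, $m=O(A^3)$ and $\Lambda\le1$. By (2.4) and (3.1), a subsequence of $\Phi=U/A$ converges in $C^4$ to a solution of (3.1) with $A=0$. The limit has mean zero and first cosine coefficient $1$. Since $(n^2\kappa-1)^2>(\kappa-1)^2$ for $n\ge2$ and $\kappa\ge1/2$, it equals $\cos\theta$, and then $\kappa=\Lambda=1$. Our elements therefore lie on the branch for small $v$. □

*Proof of Theorem 3.1.* – By Lemma 3.1, the cardinality of $S(V)$ is finite and locally constant on the convex set of positive quartics. By Lemma 3.2 it equals one. If $V\ge0$, two elements of $S(V)$ would continue to two elements of $S(V+v)$ for small $v>0$, which is impossible.

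Let $V>0$. The function $\Lambda\mapsto\mu(\frac12r^2-p^2+\Lambda V)$ is concave, hence continuous on $(0,\infty)$. It is negative for small $\Lambda$, as the test function $\cos t$ shows. It is positive once $\Lambda V(w)\ge1+\frac12w^2$. At a zero of this function a periodic minimizer cannot be constant, so it gives the element of $S(V)$. □

## 4. PROOF OF THEOREMS 1.2, 1.3, 1.4

*Proof of Theorem 1.2. Step 1: constant minimizers.* – A constant $c$ can minimize only if $h=c^3+(1-\epsilon)c$. In that case, for periodic $x$,

$$J^f(c+x)-W(c)=\tfrac12\langle(x''+x)^2\rangle+\tfrac12(3c^2-\epsilon)\langle x^2\rangle+c\langle x^3\rangle+\tfrac14\langle x^4\rangle.$$

A discriminant computation shows that this is nonnegative for all multiples of $x\not\equiv0$ exactly when $\epsilon\le\mathcal E_x(c^2)$, where

$$\mathcal E_x(\tau)=\frac{\langle(x''+x)^2\rangle}{\langle x^2\rangle}+\tau\Big(3-\frac{2\langle x^3\rangle^2}{\langle x^2\rangle\langle x^4\rangle}\Big).$$

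Put $\mathcal E=\inf_x\mathcal E_x$, the infimum being over nonzero periodic functions of any period. Each $\mathcal E_x$ has slope in $[1,3]$. The choices $x=\cos t$ and $x=1$ give $\mathcal E(\tau)\le\min(3\tau,1+\tau)$. Thus $\mathcal E$ is an increasing homeomorphism of $[0,\infty)$.

Define $c_*\ge0$ by $\mathcal E(c_*^2)=\max(\epsilon,0)$, and put

$$h_*=c_*(c_*^2+1-\epsilon).$$

The constant minimizers are the solutions of $c^3+(1-\epsilon)c=h$ with $|c|\ge c_*$.

The factor $c_*^2+1-\epsilon$ is nonnegative and nonincreasing in $\epsilon$, and is positive for $\epsilon\le1$. Let $\epsilon_*\in(1,\infty]$ be its first zero. The cubic $c^3+(1-\epsilon)c$ increases on $[c_*,\infty)$, so the constant minimizers are as listed in the theorem. Existence of a periodic minimizer and Theorem 1.1 now give (i).

To see that $\epsilon_*<\infty$, take the cell for $h=0$ and $1<\epsilon<\epsilon_*$. With $c^2=\epsilon-1$,

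$$V(w)\ge\tfrac14(w^2-c^2)^2\ge\tfrac14c^2\operatorname{dist}(w,\{\pm c\})^2.$$

By (2.4), the shapes $y$ lie in a fixed compact set of nonconstant continuous functions. Their mean square distance from any two-point set is therefore at least an absolute constant $c_0>0$. Hence $c^2c_0A^2/4\le\langle V(U)\rangle\le\sigma/2\le A^2$, which bounds $\epsilon$.

*Step 2: the tricritical point.* – We claim that

$$\mathcal E(\tau)=3\tau\quad\Longleftrightarrow\quad\tau\le3/38.\tag{4.1}$$

Let $c^2<3/38$. By Lemma 3.2 and Theorem 3.1, there are numbers $\Lambda_v\to1$ such that every periodic function has nonnegative energy for the potential $\Lambda_vV_{c,v}$. Letting $v\to0$ gives $\mathcal E(c^2)\ge3c^2$. The endpoint follows by continuity.

Conversely, for $x=\cos t+\zeta(9+\cos2t)$ we have

$$\langle(x''+x)^2\rangle=\tfrac{171}2\zeta^2,\qquad\langle x^3\rangle=\tfrac{57}4\zeta+O(\zeta^2),\qquad\langle x^4\rangle=\tfrac38+O(\zeta).\tag{4.2}$$

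If $\tau>3/38$, this gives $\mathcal E_x(\tau)<3\tau$ for small $\zeta\neq0$. This proves (4.1) and the formula for $h_*$.

*Step 3: coexistence.* – Suppose that a constant $c$ and a nonconstant periodic function $u$ both minimize. The discriminant for $x=u-c$ then vanishes, so $\epsilon=\mathcal E_x(c^2)=\mathcal E(c^2)$. Hence $\epsilon\ge0$, $|c|=c_*$ and $|h|=h_*$.

If $\epsilon\le9/38$, then $u-c$ gives an element of $S(V_{c,0})$, with $c^2\le3/38$. It continues to $S(V_{c',v})$ for $(c',v)$ near $(c,0)$, with amplitude bounded below. Fixing $c'^2<3/38$ and letting $v\downarrow0$ contradicts Lemma 3.2 and uniqueness. This proves (ii).

Let $9/38<\epsilon\le\epsilon_*$, and approach $(\epsilon,\pm h_*)$ from region (i). The value $\mu$ is concave, hence continuous, in $(\epsilon,h)$. By Lemma 3.1(b), the cells subconverge to a periodic minimizer. Suppose it is a constant $c$, so that $|c|=c_*$. Dividing (2.2) by $\sigma$ and passing to the limit gives $W''(c)\le1$. That is, $3c_*^2\le\epsilon=\mathcal E(c_*^2)$, contrary to (4.1). So a nonconstant periodic minimizer exists, and it is unique by Theorem 1.1.

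For $h=0$ and $\epsilon\ge\epsilon_*$, dividing a nonconstant periodic minimizer by $\sqrt{\epsilon-1}$ gives an element of $S(\frac14(w^2-1)^2)$ with $\Lambda=\epsilon-1$. We have found one at $\epsilon_*$, so Theorem 3.1 excludes all larger $\epsilon$. This proves (iii) and (iv).

*Step 4: analyticity.* – In region (i) the cell depends continuously on $(\epsilon,h)$, by compactness and uniqueness. It depends analytically on them by Theorem 2.1 and the implicit function theorem. For $|h|>h_*$ the constant minimizer is analytic in $(\epsilon,h)$, since $W''(c)\ge1$. □

*Proof of Corollary 1.1.* – The inequality $\mathcal E_x(3/38)\ge9/38$ is the assertion for periodic $x$. It passes to compactly supported functions by periodic extension, and then to $W^{2,2}(\mathbb R)$ by density. Sharpness follows by cutting off the functions in (4.2) outside long intervals. □

*Proof of Theorem 1.3.* – We use the following facts from [4] and [5, Proposition 2.1 and Lemmas 2.2, 2.4, 2.5, 2.8]. Distinct periodic minimizers have disjoint orbits. There is a continuous function $\pi^f$ on $\mathbb R^2$ such that

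$$\Gamma(S,T;w):=\int_S^T(f(w,w',w'')-\mu)\,dt-\pi^f(X_w(S))+\pi^f(X_w(T))\ge0$$

for all $w$. A good function $w$ is bounded in $W^{2,2}(T,T+1)$ uniformly in $T$, and $\sup_{T>S}\Gamma(S,T;w)\to0$ as $S\to\infty$. Each point of $\Omega(w)$ is $X_u(0)$ for a function $u$ on $\mathbb R$ whose orbit lies in $\Omega(w)$ and for which $\Gamma\equiv0$.

Let $w$ be good. We first show that $\pi^f$ is constant on $\Omega(w)\cap\{p=0\}$. Given two points $\xi,\xi'$ of this set, choose $S_j\to\infty$ and $T_j>S_j+2$ with $X_w(S_j)\to\xi$ and $X_w(T_j)\to\xi'$. Then

$$\int_{S_j}^{T_j}(f-\mu)\,dt\to\pi^f(\xi)-\pi^f(\xi').$$

A correction near the endpoints, of cost $o(1)$, makes $w'$ vanish there. Reflection then gives a periodic function, so the limit is nonnegative. Interchanging $\xi$ and $\xi'$ proves the claim.

Now take $u$ as above. If it is constant, it is a minimizer. In any case it minimizes $\int(f-\mu)$ for its end data with the length of the interval free. It therefore satisfies both equations (2.1), with $V=W-\mu$. As in (2.6), $q=|u'|^{1/2}$ satisfies $q''+q/2\le0$ where $u'\ne0$. By Sturm comparison, $u'$ has zeros $S<0<T$. The claim gives $\int_S^T(f-\mu)\,dt=0$ along $u$. Reflection of $u|_{[S,T]}$ thus gives a periodic minimizer, which equals $u$ because both solve (2.1).

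So $\Omega(w)$ is a union of orbits of periodic minimizers. These are finitely many disjoint compact sets, and $\Omega(w)$ is connected. Hence it is one orbit, and (ATP) holds exactly when the periodic minimizer is unique. Finally, (ATP) and (STP) are equivalent by [5, Theorem 1.1]. □

*Proof of Theorem 1.4.* – For $|h|<h_*$ let $m(h)$ be the mean of the cell. Differentiating the critical point equation gives

$$m'(h)=Q(\partial_hU,\partial_h\kappa)>0.$$

By symmetry and uniqueness $m$ is odd, so its range is an interval $(-m_*,m_*)$.

If $\epsilon\le9/38$, the cells converge to $c_*$ as $h\uparrow h_*$, and $m_*=c_*$. Otherwise they converge to the nonconstant minimizer $u$ of case (iii). For $x=u-c_*$, identities (2.2) give

$$W''(c_*)\langle x\rangle=-3c_*\langle x^2\rangle-\langle x^3\rangle,\qquad\langle x^4\rangle=-2c_*\langle x^3\rangle.$$

The second identity and the Cauchy–Schwarz inequality yield $|\langle x^3\rangle|\le2c_*\langle x^2\rangle$. Hence $\langle x\rangle<0$, that is, $m_*<c_*$.

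Any $w$ with mean $\bar m$ satisfies

$$J^{f_{\epsilon,0}}(w)\ge\mu(f_{\epsilon,h})+h\bar m,$$

with equality exactly when it minimizes for $f_{\epsilon,h}$. If $|\bar m|\notin(m_*,c_*)$, a periodic function attains equality for a suitable $h$. If $\bar m=\vartheta m_*+(1-\vartheta)c_*$ with $0<\vartheta<1$, equality is attained for $h=h_*$. To see this, alternate pieces of $u$ and $c_*$ of lengths $j\vartheta$ and $j(1-\vartheta)$, $j=1,2,\dots$, joined over unit intervals. Negative means follow by symmetry.

The statements on minimizers now follow from Theorem 1.2. The statements on $\Psi_\epsilon$ follow from the equality just obtained, which also gives $\Psi_\epsilon'(m(h))=h$. □

## APPENDIX A

Here we prove Lemma A. When $V\ge0$, the action of a monotone arc with *fixed* extreme values is convex in a suitable power of the speed. This is known from the theory of twist systems of van den Berg and Vandervorst [8]. We need a second variation formula of this kind in which the extreme values also move.

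Write $V=|P|^2$, where $P$ is a complex quadratic with $P''=1$.

LEMMA A.1. – *Let $(D,\dot\kappa)\in X\times\mathbb R$, with $D$ smooth. Let $\xi$ be the affine function with $\xi(U)=D$ at $0$ and $\pi$. Put*

$$\eta=\frac d{d\theta}\Big(\frac{D-\xi(U)}{U'}\Big)+\frac{\dot\kappa}{2\kappa},\qquad\dot P=\xi P'-\xi'P.$$

*Then, with $\eta$ regarded as a function of $t$ and the polynomials evaluated at $u$,*

$$Q(D,\dot\kappa)=\langle(\eta'^2+2\eta^2)u'^2+|2\eta P-\dot P|^2\rangle+\langle|\dot P|^2+2\xi^2\operatorname{Re}P\rangle.\tag{A.1}$$

*Proof.* – The zeros of $U'$ are simple, so $\eta$ is smooth, even and periodic. Put $R=1+\zeta\eta$, and consider $u+\zeta\xi(u)$ as a function of the new time $\int_0^tdt/R$. This defines a curve in $X\times(0,\infty)$ with tangent $(D,\dot\kappa)$ at $\zeta=0$. Its energy is $(1+\zeta\xi')^2\langle1/R\rangle^{-1}$ times

$$\langle\tfrac12R((Ru')')^2-Ru'^2+|P_\zeta|^2/R\rangle,\qquad P_\zeta=\frac{P(u+\zeta\xi(u))}{1+\zeta\xi'}.\tag{A.2}$$

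The energy vanishes to second order at $\zeta=0$, so $Q$ is the second derivative of (A.2) there. Integration by parts and the first integral in (2.1) turn (A.2) into

$$\langle\tfrac12RR'^2u'^2+(\tfrac13R^3-R)u'^2+\tfrac13R^3|P|^2+|P_\zeta|^2/R\rangle.$$

The first two derivatives of $P_\zeta$ at $0$ are $\dot P$ and $\xi^2-2\xi'\dot P$. Also $\langle\operatorname{Re}\bar P\dot P\rangle=0$ by (2.2). Differentiating twice gives (A.1). □

*Proof of Lemma A.* – It suffices to show that the last mean in (A.1) is positive for $\xi\not\equiv0$. Then $Q$ is positive on nonzero smooth variations. It is therefore nonnegative, and any null vector is smooth, hence zero.

Put $x=z/\sqrt\sigma$ and $k=\langle x^4\rangle$. The Cauchy–Schwarz inequality gives $k\ge1+s^2$. There are real $\alpha,\beta,\gamma,d$ such that

$$P(U)/\sigma=\tfrac12(x^2-1-d)+\gamma x+i(\alpha x-\beta).$$

The identities (2.2) become

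$$Y:=s+2\gamma=\gamma d+2\alpha\beta,\qquad k+2\gamma s=(1+d)^2+4\beta^2,\tag{A.3}$$

$$2\alpha^2+4\beta^2+d+d^2+\gamma Y=\rho/\sigma<2.\tag{A.4}$$

By (2.4), $\gamma Y\ge-s^2/8>-0.05$.

Put $e=1-d$ and $C=1+2d+\frac54d^2>0$. For $\xi(U)=\sqrt\sigma(\xi_0+\xi_1x)$, the mean in question equals $\sigma^2(q_0\xi_0^2+4Y\xi_0\xi_1+q_1\xi_1^2)$, where

$$q_0=\alpha^2+\gamma^2+e,\qquad q_1=5\beta^2+C+\tfrac14(k-1)=\tfrac14k+\tfrac54(k+2\gamma s)-\tfrac12(1+d).$$

Since $q_1>0$, we must prove that $q_0q_1>4Y^2$.

*Case 1: $d\ge0$.* By (A.4), $2\alpha^2+4\beta^2<e(3-e)-\gamma Y\le2.05$. We claim that $2\alpha^2+3\beta^2<3e$. If $e\ge1/4$, this follows from $e^2>0.05$. If $e<1/4$, then $\alpha^2<d$, so $\gamma Y=d\gamma^2+2\alpha\beta\gamma\ge-\beta^2$, and the claim follows again. In particular $0<e\le1$.

Using $24\alpha^2\beta^2\le(2\alpha^2+3\beta^2)^2$ and $(4-\sqrt5)^2<3.2$, we obtain

$$(4-\sqrt5)^2\alpha^2\beta^2\le e\min(1.2e,\,0.82).$$

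On the other hand, $C-4d^2=\frac14+\frac72e-\frac{11}4e^2\ge\min(2e,1)$. By the Cauchy–Schwarz inequality,

$$\sqrt{q_0q_1}\ge\sqrt5|\alpha\beta|+2|\gamma d|+\sqrt{e(C-4d^2)}>4|\alpha\beta|+2|\gamma d|\ge2|Y|.$$

*Case 2: $d<0$.* By (A.3), $(2-d)Y=4\alpha\beta-ds$. Thus $Y$ lies between $2\alpha\beta$ and $s$.

If $|Y|>2|\alpha\beta|$, then $Y^2\le sY\le s^2<1/3$. Since $k+2\gamma s\ge1+sY$, we get $q_1\ge1+\frac32Y^2>4Y^2$. Also $q_0>1$, so we are done.

If $|Y|\le2|\alpha\beta|$, it suffices to show that $(\alpha^2+e)(5\beta^2+C)>16\alpha^2\beta^2$, that is,

$$\beta^2(11\alpha^2-5e)<(\alpha^2+e)C.$$

We may assume $11\alpha^2>5e$, and then the right side exceeds $16C/11$. By (A.4), $\alpha^2+2\beta^2\le1.15$, so the left side is at most $(7.65+5d)^2/88$. Finally,

$$128C-(7.65+5d)^2\ge135d^2+179.5d+69>0.\qquad\square$$

## APPENDIX B

Here we prove Lemma B. The Hessian degenerates near the tricritical point, so its leading terms must be kept exactly. We first show that the cell is close to a sinusoid.

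After a translation of the dependent variable, $V$ has no cubic term. Replacing $U$ by $-U(\cdot+\pi)$ and $V$ by $V(-\,\cdot)$ if necessary, we have $m\ge0$. Put

$$B=A^2,\qquad g=mA,\qquad\ell_n=(n^2\kappa-1)^2.$$

By hypothesis $B\le2\sigma\le\rho\le1$. Write

$$V(m+x)=v_0+v_1x+\tfrac12\lambda x^2+mx^3+\tfrac14x^4.$$

Then (2.2) gives

$$v_0=\tfrac14M_4+\tfrac12mM_3,\qquad v_1=-3m\sigma-M_3,\qquad\lambda=\rho-(M_4+3mM_3)/\sigma.\tag{B.1}$$

LEMMA B.1. – *We have $\kappa>0.96$, $|a|\le0.056$, $g\le0.27$ and $\|\chi\|\le0.008$.*

*Proof. Step 1.* – Put $G=m\sqrt{2\sigma}\ge g$. By (B.1), the inequality $V(m+\sqrt{\sigma/2})\ge0$ reads

$$G\Big(\frac54+\frac s{4\sqrt2}\Big)\le\frac\rho4+\frac\sigma{16}-\frac{s\sigma}{\sqrt2}.$$

Since $|s|\le0.57$ and $\sigma\le1/2$, it follows that

$$g\le G\le0.225+0.35|s|\le0.425.\tag{B.2}$$

Both $U$ and $U_0=m+Ay_0$ take values in $I=[m-1.34A,\,m+1.34A]$. By (B.1), $\lambda\ge B-1.8B-0.52\ge-1.32$. On $I$ we therefore have $V''\ge\lambda-8.04g\ge-5$. The oscillation of $V''$ on $I$ is at most $16.08g+5.39B$.

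*Step 2.* – Write the equation as

$$(\kappa\partial^2+1)^2U+N(U)=0,\qquad N(x)=V'(x)-x.$$

Test it with $\chi$, and use $N'\ge-6$ to compare $N(U)$ with $N(U_0)$. This gives $\sum_{n\ge3}(\ell_n-6)a_n^2\le F\|\chi\|$, where $F$ is the norm of the part of $3gy_0^2+By_0^3$ with frequencies $n\ge3$. The ratio $n^2(n^2\kappa-1)/(\ell_n-6)$ decreases in $n$. Together with (2.7), this yields

$$F\le3.02g|a|+B(\tfrac14+1.9a^2),\qquad\|\chi\|\le\frac F{\ell_3-6},\qquad\delta_3\le\frac{9(9\kappa-1)F^2}{(\ell_3-6)^2}.\tag{B.3}$$

In particular $F\le0.55$.

Suppose $\kappa\le3/4$. Insert $|a|\le0.16$ and $F\le0.55$ in (2.3) and (B.3). We obtain an upper bound for $1-\kappa$ which is convex in $\kappa$. It is less than $0.35$ at $\kappa=1/2$ and less than $0.23$ at $\kappa=3/4$. It is therefore less than $1-\kappa$ throughout, a contradiction.

Hence $\kappa>3/4$, $\|\chi\|\le0.021$ and $\delta_3\le0.022$. Now (2.5) and (B.2) give

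$$g\le0.226+0.78|a|.\tag{B.4}$$

*Step 3.* – Test the equation with $\cos2\theta-a\cos\theta$, and put $\Delta=\ell_2-\ell_1=15\kappa^2-6\kappa$. The test function is orthogonal to $\chi$, so only half the oscillation of $N'$ enters the error. By (2.7),

$$\big|(\Delta+\tfrac34B(1-a^2))a+\tfrac32g(1-2a^2)\big|\le(8.2g+2.75B)\|\chi\|.\tag{B.5}$$

With (B.4) this gives $|a|\le0.44/(\Delta-1.31)$, and hence

$$1-\kappa\le\frac{4(4\kappa-1)(0.44)^2}{(\Delta-1.31)^2}+0.022.$$

The right side is convex for $\kappa\ge3/4$. Indeed, the roots of $\Delta-1.31$ satisfy $\kappa_-<1/4<\kappa_+<3/4$, so the fraction is a product of positive, decreasing, convex factors. The right side is less than $0.247$ at $3/4$ and less than $0.091$ at $0.9$. Thus $\kappa>0.9$.

It follows in turn that $|a|\le0.081$, $g\le0.29$, $F\le0.34$, $\|\chi\|\le0.008$ and $\delta_3\le0.004$. Now (B.5) gives $|a|\le0.376/(\Delta-1.23)$. The corresponding convex bound for $1-\kappa$ is less than $0.053$ at $0.9$ and less than $0.039$ at $0.96$. Thus $\kappa>0.96$, and the bounds on $a$ and $g$ follow. □

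From now on $\|\omega\|\le0.057$, $\sup|\omega|\le0.22$ and $B/2\le\sigma\le0.502B$.

LEMMA B.2. – *We have*

$$m\le0.35,\quad|a|\le0.073A,\quad\|\chi\|\le0.007B,\quad\|\omega\|\le0.074A,\quad\delta\le0.07B,$$

$$-(0.153m+0.003)B^2\le M_3\le0.003B^2,\qquad8v_0\ge0.66B^2,\qquad V''\ge-0.2.$$

*There is also a number $\lambda_*\in[0,1.07]$ such that $\lambda_*\le\lambda+0.64B$ and $v_1^2\le2v_0\lambda_*$.*

*Proof.* – By (B.5) and (B.3),

$$-0.2g-0.003B\le a\le0.003B,\qquad\|\chi\|\le0.016|a|+0.005B.$$

Then (2.5) gives $|\langle y^3\rangle-\frac34a|\le0.013|a|+0.0001B$. This proves the bounds on $M_3$, and shows that $-0.07\le3mM_3/\sigma\le0.005$.

Next,

$$\langle y^4\rangle=\tfrac38+\tfrac12a_3+\langle\omega^2(6\cos^2\theta+4\omega\cos\theta+\omega^2)\rangle\in[0.371,\,0.391].$$

By (B.1), $v_0\le0.1B^2$ and $0.17\le\lambda\le1.07-0.73B$.

Write $V=|P|^2$ as in Appendix A, and put $\lambda_*=2|P'(m)|^2=\lambda-2\operatorname{Re}P(m)$. Then $v_1^2\le2v_0\lambda_*$ and

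$$\lambda_*\le\lambda+2\sqrt{v_0}\le\lambda+0.64B\le1.07.$$

Consequently $(1.347m-0.003)B\le-v_1\le0.463B$, so $m\le0.35$. This gives $|a|\le0.073A$ and $F\le0.34B$. The remaining bounds follow from (B.3), (2.3), (B.1) and $V''\ge\lambda-3m^2$. □

*Proof of Lemma B.* – Put $w=A\omega$ and $Z=z+w$. Every $D\in X$ can be written as

$$D=\xi_0+\xi_1Z+\psi,\qquad\psi=\sum_{n\ge2}\psi_n\cos n\theta.$$

We use $Z$ because the second harmonic grows like the square of the amplitude. Put $\eta_0=A|\xi_0|$ and $\eta_1=A^3|\xi_1|$. Define

$$H=(\kappa\partial^2+1)^2+V''(U)-1,\qquad K(D_1,D_2)=\langle\kappa D_1''D_2''-D_1'D_2'\rangle.$$

Then

$$Q(D,\dot\kappa)=\langle DHD\rangle+4\dot\kappa K(U,D)+\dot\kappa^2\langle U''^2\rangle.$$

*Step 1: the period.* – We have $K(U,D)=K(w,\xi_1w+\psi)$, $K(w,w)=B\delta/2$ and $\langle U''^2\rangle\ge B/2$. The form $K$ is positive on frequencies $n\ge2$. The terms containing $\dot\kappa$ are therefore at least

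$$-4\delta K(\xi_1w+\psi,\xi_1w+\psi)\ge-10B\delta^2\xi_1^2-5\delta K(\psi,\psi)\ge-0.049\eta_1^2-0.2K(\psi,\psi).\tag{B.6}$$

Since $\kappa>0.96$ and $V''\ge-0.2$,

$$\langle\psi H\psi\rangle-0.2K(\psi,\psi)\ge\tfrac12\Big(4.5\psi_2^2+43\sum_{n\ge3}\psi_n^2\Big).\tag{B.7}$$

*Step 2: the mean and the amplitude.* – Let $\Pi$ be the projection on frequencies $n\ge2$. The equation gives

$$H1=\lambda+6mz+3z^2,\qquad Hz=-v_1+3mz^2+2z^3,$$

$$Hw=-\Pi(3mz^2+z^3)+(6mz+3z^2)w.$$

Using $\langle(z-w)^3\rangle=0$ and (B.1), we find $\langle H1\rangle=\lambda+3\sigma$ and

$$\langle ZH1\rangle=-2v_1+2M_3+\langle(6m+3z-w)w^2\rangle,$$

$$\langle ZHZ\rangle=8v_0+3\langle z^3w\rangle+3\langle z^2w^2\rangle+m\langle(9z-w)w^2\rangle.$$

The last mean in $\langle ZH1\rangle$ has modulus at most $0.016B^2$. Also $2M_3\le0.006B^2$ and $-2v_1+2M_3=6m\sigma+4M_3\ge-0.012B^2$. Hence

$$|\langle ZH1\rangle|\le2|v_1|+0.03B^2.$$

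For $\langle ZHZ\rangle$ we use

$$\langle z^3w\rangle\ge\langle(z-w)^3w\rangle=\tfrac18B^2a_3,\qquad|\langle\omega^2\cos\theta\rangle|\le\tfrac12\|\omega\|\|\chi\|,$$

$$|\langle\omega^3\rangle|=|\langle\omega^3-a^3\cos^32\theta\rangle|\le0.17\|\omega\|\|\chi\|.$$

These give $\langle ZHZ\rangle\ge8v_0-0.004B^3$.

By Lemma B.2,

$$4|v_1\xi_0\xi_1|\le(\lambda_*+0.4B)\xi_0^2+\frac{8v_0\lambda_*}{\lambda_*+0.4B}\xi_1^2.$$

Moreover $\lambda+3\sigma-\lambda_*-0.4B\ge0.46B$, and $8v_0\cdot0.4B/(\lambda_*+0.4B)\ge0.179B^3$. Therefore

$$\langle(\xi_0+\xi_1Z)H(\xi_0+\xi_1Z)\rangle\ge0.46\eta_0^2-0.06\eta_0\eta_1+0.175\eta_1^2.\tag{B.8}$$

*Step 3: the coupling with $\psi$.* – We have

$$\Pi H1=6g\omega+3B\,\Pi y^2,\qquad\Pi HZ=A^3\Pi(y^3+3y^2\omega)+6mB\,\Pi(y\omega).$$

As functions of $\omega\in[-0.22,0.22]$, the expressions $y^2$, $y^3+3y^2\omega$ and $y\omega$ have Lipschitz constants at most $2.44$, $10.6$ and $1.44$. When $\chi=0$, their second cosine coefficients are $\frac12$, $3a+3a^3$ and $0$. By Lemmas B.1 and B.2, the second coefficients of $H1$ and $HZ$ thus have moduli at most $1.71B$ and $0.27A^3$.

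Their parts with $n\ge3$ have norms at most $0.25B$ and $1.1A^3$. For $H1$ this follows by comparison with $\chi=0$, using (2.7). For $HZ$ it follows by comparison with $\omega=0$.

Completing the square, we see that the right side of (B.7) plus $2\langle\psi H(\xi_0+\xi_1Z)\rangle$ is at least

$$-\tfrac19(1.71\eta_0+0.27\eta_1)^2-\tfrac1{86}(0.25\eta_0+1.1\eta_1)^2.$$

Combining this with (B.6) and (B.8) gives

$$Q(D,\dot\kappa)\ge0.13\eta_0^2-0.17\eta_0\eta_1+0.1\eta_1^2.$$

The right side is positive unless $\xi_0=\xi_1=0$. In that case (B.6) and (B.7) give $Q>0$ unless $\psi=0$. If $\psi=0$ as well, then $Q=\dot\kappa^2\langle U''^2\rangle$. □
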